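# One Reproducing Identity Suffices for the Holdout Regimes of Scaling-Law Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kricheli et al. (2026) proved that a scaling law fitted at one tokens-per-parameter (TPP) ratio predicts other ratios worse than a fit on a two-dimensional design, once the model and data exponents are close. They also proved that several ratios remove this separation. We give a short, self-contained proof of their theorem. The expected holdout error is a norm of one matrix, which carries training values to holdout values and reproduces every derivative of the law. On a full-rank design this matrix converges. On one ray it must turn a vanishing vector into a nonvanishing one, so it diverges. The argument covers all four laws at once and does not need Gaussian noise. For the Chinchilla law it also shows that the one-ray prediction variance grows exactly as the inverse sixth power of the exponent gap, a rate previously observed numerically.

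## 1 Introduction

A scaling law predicts the loss of a language model from its size $N$ and token count $D$ (Kaplan et al., 2020; Hoffmann et al., 2022). Its parameters are often estimated from runs on a few rays $D=kN$. Theorem 1 of Kricheli et al. (2026) describes the cost of this practice as the gap $\varepsilon$ between the two exponents closes. A collinear (CO) design with one ray has larger holdout error than a non-collinear (NC) design (Regime A). A full-rank design with several rays stays within a constant factor of NC (Regime B).

Their proof computes prediction variances and then converts them into expected root-mean-square errors (RMSE). We work with the prediction map itself, which makes both the computation and the conversion unnecessary.

**Key contributions.** (i) A proof of both regimes from one identity and the equivalence of norms in finite dimension, with direct proofs of the theorem's supplementary clauses (Theorem 1). (ii) At no extra cost, an extension to any centred noise with nonsingular covariance, and a limit in place of Regime B's $\Theta(1)$. (iii) The exact one-ray rate for Chinchilla (Proposition 1), on which the theorem does not depend.

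**Paper road-map.** Section 2 credits earlier work and compares the two proofs. Section 3 gives the setting and the statements, and Section 4 their scope. The proofs are in Appendix A.

## 2 Related work

The four laws are due to Hoffmann et al. (2022), Muennighoff et al. (2023), Kaplan et al. (2020) and Droppo and Elibol (2021). The theorem is due to Kricheli et al. (2026, Theorem 1 and Appendix B.13), whose proof is the only earlier one we know. Mlodozeniec and Frei (2026) study a related ambiguity algorithmically, bounding the predictions of all nearly optimal fits.

Our ingredients are classical. The identity (3) is the unbiasedness of least squares, which underlies estimability in experimental design (Pukelsheim, 1980). Proving instability with a function that is small on the samples and large elsewhere is standard in approximation theory; see Platte et al. (2011). The exponent $3$ in Proposition 1 matches the rate found by Batenkov et al. (2019) for the amplitudes of two colliding Fourier sources. Its proof uses the familiar device of a confluent basis for merging exponentials.

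**Relative to the original proof.** We keep two things from Kricheli et al. Our test function (4) is their near-null direction, and the bound we draw from it is the operator form of their Cauchy-Schwarz bound. We also use the same trace-determinant formula for the clause on conditioning. We cite none of their results in our proofs. The changes are these:

| Task | Original proof | Here |
|---|---|---|
| Expected RMSE | Covariance formula, diagonalization of a Gaussian quadratic form, concave minimization on a simplex | It is a norm of the matrix $P$ |
| NC and Regime B | Two-sided eigenvalue bounds, then conversion to RMSE | $P$ is continuous |
| Regime A | Inverse Gram form, expansion in $\varepsilon$, leverage constant, Jacobians computed for each law | $P$ reproduces one function, common to all laws |
| Rank on two rays | Inductive zero count for exponential polynomials (their Lemmas 5-6) | A strictly convex function has at most two zeros |

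## 3 Formal analysis

The idea is as follows. When the exponents agree, the model term and the data term are proportional along a ray, but the constant of proportionality changes off it. A suitable difference of the two terms is therefore invisible in training and visible on the holdout. A fit that recovers this difference must amplify its input, noise included.

**Definition 1 (Laws and exponent gap).** Each law in Table 1 has positive parameters $\theta$ and the form

$$\hat L(N,D;\theta)=\varphi\big(aN^{-p}+bD^{-q}\big),\qquad \varphi'>0. \tag{1}$$

Its *exponent gap* is $\varepsilon=|p-q|$. The *tangent space* $T_\theta$ is the span of the functions $\partial\hat L/\partial\theta_j$ of $(N,D)$.

*Table 1: The four laws in the form (1). For Droppo-Elibol, $\gamma_N=\alpha_N/\alpha$ and $\gamma_D=\alpha_D/\alpha$.*

| Law | Scale pair | $(a,b)$ | $(p,q)$ | $\varphi(x)$ |
|---|---|---|---|---|
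| Chinchilla; unsaturated repeated-data | $A,B$ | $(A,B)$ | $(\alpha,\beta)$ | $x+E$ |
| Kaplan | $N_c,D_c$ | $(N_c^{\,p},D_c)$ | $(\alpha_N/\alpha_D,1)$ | $x^{\alpha_D}$ |
| Droppo-Elibol | $N_C,D_C$ | $(N_C^{\,p},D_C^{\,q})$ | $(\gamma_N,\gamma_D)$ | $(x+E^{1/\alpha})^{\alpha}$ |

The unsaturated repeated-data law coincides with Chinchilla, so statements about Chinchilla include it. In every law, the first scale parameter enters only through $a$ and the second only through $b$, each with positive derivative. By the chain rule,

$$wN^{-p},\ wD^{-q}\in T_\theta,\qquad\text{where } w=\varphi'\big(aN^{-p}+bD^{-q}\big)>0. \tag{2}$$

**Definition 2 (Designs).** A *design* X and a *holdout* $\mathcal H$ are nonempty finite lists of points $(N,D)$ with positive coordinates. A design is *collinear* if it runs the same sizes on each of $K$ distinct rays $D=k_\ell N$. A point on none of these rays is *off-ratio*.

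The limit $\varepsilon\to0$ means that $\theta\to\theta_0$, a positive parameter vector with $p=q=p_0$, while the designs and the holdout stay fixed.

### 3.1 Gauss-Newton framework

Let $J$ and $J_{\mathcal H}$ have the rows $\nabla_\theta\hat L$ at the points of X and of $\mathcal H$. The design has *full rank* if $J$ has full column rank. The training losses are $\hat L+\sigma z$, where $\sigma>0$ and $z$ has a fixed distribution with mean zero and finite, nonsingular covariance. The original theorem takes $z$ standard Gaussian.

As in that theorem, we work at leading order in $\sigma$, that is, with the linearized fit. Least squares moves the parameters by $\sigma(J^TJ)^{-1}J^Tz$, so the vector of holdout errors against $\mathbb E[L]$ is

$$e=\sigma Pz,\qquad P=J_{\mathcal H}(J^TJ)^{-1}J^T.$$

Write $|\cdot|$ for the Euclidean norm and $n_{\mathcal H}$ for the size of the holdout. Then $\mathrm{MSE}=|e|^2/n_{\mathcal H}$, $\mathrm{RMSE}=\sqrt{\mathrm{MSE}}$ and $R^2=1-\mathrm{MSE}/v$. Here $v>0$ is the variance of the holdout targets, which does not depend on the design.

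Let $f_{\mathrm X}$ and $f_{\mathcal H}$ list the values of a function $f$ on X and on $\mathcal H$. Since $PJ=J_{\mathcal H}$, we have the *reproducing identity*

$$Pf_{\mathrm X}=f_{\mathcal H}\qquad\text{for every } f\in T_\theta. \tag{3}$$

**Misspecification.** If the true loss lies outside the law, each design is linearized at its own pseudo-true parameter, the best fit to its noiseless losses. The training misfit there is orthogonal to the columns of $J$. Hence $e=d+\sigma Pz$, where $d$ is the deterministic bias on the holdout. This is the Gauss-Newton bias-variance model of the original theorem. In this setting, CO's parameter tends to a positive vector of zero gap, and NC's tends to a possibly different positive vector at which NC has full rank.

### 3.2 Multi-ray designs and the one-ray limit

For Chinchilla, let $\kappa_{A,B}$ be the condition number of the $(A,B)$ block of $J^TJ$. For a collinear design and $\kappa_{\mathrm{target}}\ge1$, the diversity and threshold of Kricheli et al. are

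$$V_K=M_2-M_1^2,\qquad \tau_K=\frac{(1+M_2)^2}{\kappa_{\mathrm{target}}},\qquad\text{where } M_j=\frac1K\sum_{\ell=1}^K k_\ell^{-jp_0}.$$

**Theorem 1 (Holdout prediction regimes).** *Take any law of Table 1. Let CO be a collinear design of full rank at each $\theta$ considered, let NC be any design of full rank at $\theta_0$, and let $\mathcal H$ contain an off-ratio point. The following hold as $\varepsilon\to0$.*

***Regime A*** *($K=1$). We have $\mathbb E[\mathrm{RMSE}^{\mathrm{CO}}]=\Omega(\sigma/\varepsilon)$ and $\mathbb E[\mathrm{RMSE}^{\mathrm{NC}}]=\Theta(\sigma)$. For all small $\varepsilon$,*

$$\mathbb E[\mathrm{RMSE}^{\mathrm{NC}}]<\mathbb E[\mathrm{RMSE}^{\mathrm{CO}}],\qquad \mathbb E[R^{2\,\mathrm{NC}}]>\mathbb E[R^{2\,\mathrm{CO}}].$$

*Under misspecification with bounded, design-dependent biases, NC still has the smaller expected MSE and the smaller expected RMSE for all small $\varepsilon$.*

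***Regime B*** *($K\ge2$, and CO has full rank at $\theta_0$). The ratio $\mathbb E[\mathrm{RMSE}^{\mathrm{CO}}]/\mathbb E[\mathrm{RMSE}^{\mathrm{NC}}]$ has a positive finite limit, and so is $\Theta(1)$. For Chinchilla, moreover:*

1. *two rays with three distinct sizes each give full rank at $\theta_0$;*
2. *if $V_K\ge\tau_K$, then $\kappa_{A,B}\le\kappa_{\mathrm{target}}$ for all small $\varepsilon$.*

*Proof.* Appendix A.1 proves the regimes, and Appendix A.2 proves clauses 1 and 2.

Both clauses have the scope they have in the original, which asserts the threshold for Kaplan and Droppo-Elibol only as a heuristic.

### 3.3 Applying the identity to Chinchilla

Kricheli et al. prove that the one-ray variance is $\Omega(\varepsilon^{-2})$ and report that it grows numerically as $\varepsilon^{-6}$ (their Appendix B.11). A better test function proves the observed rate.

**Proposition 1 (Exact one-ray rate).** *For the well-specified Chinchilla law in Regime A, there are constants $c_1,c_2>0$ such that*

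$$\mathbb E[\mathrm{RMSE}^{\mathrm{CO}}]\sim c_1\sigma\varepsilon^{-3},\qquad \mathbb E[\mathrm{MSE}^{\mathrm{CO}}]\sim c_2\sigma^2\varepsilon^{-6}.$$

*Proof.* Appendix A.3.

## 4 Discussion and conclusions

**The two regimes are two behaviours of one matrix.** It converges when the design keeps full rank at zero gap. It diverges when, in the limit, a tangent function vanishes on the design but not on the holdout.

**What each claim rests on.** The regimes use only (2), (3) and the equivalence of norms. They therefore hold for any smooth law of the form (1) in which $a$ and $b$ vary freely. The two clauses and Proposition 1 use the explicit Chinchilla formula.

**Limitations.** Like the original, the theorem concerns linearized fits, with the limit in $\sigma$ taken before the limit in $\varepsilon$. How small $\varepsilon$ must be depends on the designs and the holdout. The theorem does not rank CO against NC when $K\ge2$, so it does not explain the multi-ray win rates measured by Kricheli et al. We report no experiments.

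## A Appendix - proofs

### A.1 Appendix - Proof of Theorem 1 (the two regimes)

**Step 1: Expected errors are norms.** For $r=1,2$, put $\|P\|_r=(\mathbb E|Pz|^r)^{1/r}$. This is a norm on matrices of a given size, since $Pz=0$ almost surely forces $P\,\mathrm{Cov}(z)=0$ and hence $P=0$. By definition,

$$\mathbb E[\mathrm{RMSE}]=\frac{\sigma\|P\|_1}{\sqrt{n_{\mathcal H}}},\qquad \mathbb E[\mathrm{MSE}]=\frac{\sigma^2\|P\|_2^2}{n_{\mathcal H}}.$$

In finite dimension, both norms are continuous and equivalent to the operator norm $\|P\|$.

**Step 2: At full rank, $P$ converges.** If a design has full rank at $\theta_0$, the formula for $P$ is continuous there, so $P\to P_0$. By (2) and (3), $P_0$ reproduces the positive function $wN^{-p_0}$, so $P_0\ne0$. Both expected errors therefore have positive finite limits. Applying this to NC and to CO proves Regime B.

**Step 3: On one ray, $P$ diverges.** Let CO lie on $D=kN$. By (2), $T_\theta$ contains

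$$f=w\,\big(N^{-p}-(D/k)^{-q}\big). \tag{4}$$

At each training point, $f=w\,(N^{-p}-N^{-q})=O(\varepsilon)$. At an off-ratio holdout point, $f$ tends to $w\,\big(N^{-p_0}-(D/k)^{-p_0}\big)$, which is nonzero because $D/k\ne N$. So for some constants $c,C>0$ and all small $\varepsilon$, (3) gives

$$c\le|f_{\mathcal H}|=|Pf_{\mathrm{CO}}|\le C\varepsilon\,\|P\|.$$

By Step 1, CO has expected RMSE $\Omega(\sigma/\varepsilon)$ and expected MSE $\Omega(\sigma^2/\varepsilon^2)$. By Step 2, NC's stay bounded. This orders the expected RMSE and MSE, and hence the expected $R^2$.

**Step 4: Bounded biases change nothing.** Steps 2 and 3 treat one design at a time, so they apply at each design's pseudo-true parameter. By the triangle inequality, $(\mathbb E|d+\sigma Pz|^r)^{1/r}$ differs from $\sigma\|P\|_r$ by at most $|d|$. CO's expected errors thus still diverge, and NC's stay bounded. This completes Regime A. ∎

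### A.2 Appendix - Proof of Theorem 1 (the Chinchilla clauses)

**Clause 1.** At $\alpha=\beta$, a linear combination of the five partial derivatives is

$$f=c+N^{-\alpha}(u+u'\log N)+D^{-\alpha}(v+v'\log D).$$

Since $A,B\neq0$, the combination is trivial if $c,u,u',v,v'$ all vanish. Suppose that $f$ vanishes on the design. On the ray $D=kN$, with $t=\log N$,

$$e^{\alpha t}f=c\,e^{\alpha t}+(u'+k^{-\alpha}v')\,t+\big(u+k^{-\alpha}(v+v'\log k)\big).$$

If $c\ne0$, this is strictly convex or strictly concave in $t$ and cannot have three zeros. So $c=0$, and both remaining coefficients vanish on each of the two rays. As $k^{-\alpha}$ takes two different values, the first coefficient gives $u'=v'=0$, and the second then gives $u=v=0$. ∎

**Clause 2.** The Gram matrix $G$ of two columns $x,y$ with positive entries is

$$G=|x|^2\begin{pmatrix}1&m_1\\ m_1&m_2\end{pmatrix},\qquad m_j=\sum_i\frac{x_i^2}{|x|^2}\Big(\frac{y_i}{x_i}\Big)^{j}.$$

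When $G$ is nonsingular, its condition number $\kappa$ satisfies

$$\kappa+2+\frac1\kappa=\frac{(\operatorname{tr}G)^2}{\det G}=\frac{(1+m_2)^2}{m_2-m_1^2}. \tag{5}$$

Take $x_i=N_i^{-\alpha}$ and $y_i=D_i^{-\beta}$. Each ray carries the same sizes, hence total weight $1/K$, and $y_i/x_i\to k_\ell^{-p_0}$ on ray $\ell$. So $m_j\to M_j$, and the right side of (5) tends to $\kappa_{\mathrm{target}}\tau_K/V_K\le\kappa_{\mathrm{target}}$. As it exceeds $\kappa_{A,B}$ by more than $2$, we get $\kappa_{A,B}<\kappa_{\mathrm{target}}$ for all small $\varepsilon$. ∎

### A.3 Appendix - Proof of Proposition 1 (Exact one-ray rate)

**Step 1: A basis that does not degenerate.** Put $\delta=\alpha-\beta$, $t=\log N$ and $s=\log(D/k)$. Full rank forces $\delta\ne0$, since otherwise (4) vanishes on the design but not on the holdout, contrary to (3). It also forces at least five distinct sizes. The space $T_\theta$ is spanned by $1$, $e^{-\alpha t}$, $te^{-\alpha t}$, $e^{-\beta s}$ and $se^{-\beta s}$. Keep the first three functions and replace the last two by

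$$f_4=\frac{e^{-\beta s}-(1+\delta t)e^{-\alpha t}}{\delta^2},\qquad f_5=\frac{(2+\delta t)e^{-\alpha t}-(2-\delta s)e^{-\beta s}}{\delta^3}.$$

Let $F$ and $F_{\mathcal H}$ hold the values of this basis on CO and on $\mathcal H$. They are $J$ and $J_{\mathcal H}$ multiplied on the right by the same invertible matrix. Hence $P=F_{\mathcal H}F^+$, where $F^+=(F^TF)^{-1}F^T$.

**Step 2: The limit on the ray.** On the ray, $s=t$ and $e^{-\beta t}=e^{-\alpha t}e^{\delta t}$. The expansions

$$e^x-1-x=\tfrac12x^2+O(x^3),\qquad 2+x-(2-x)e^x=\tfrac16x^3+O(x^4)$$

give $f_4\to t^2e^{-p_0t}/2$ and $f_5\to t^3e^{-p_0t}/6$. The second expansion is the error of the $[1/1]$ Padé approximant of $e^x$. So $F\to F_0$, whose columns sample the functions $1$ and $t^je^{-p_0t}/j!$ for $0\le j\le3$.

The matrix $F_0$ has full rank. Indeed, suppose $ce^{p_0t}+Q(t)$ has five zeros, with $\deg Q\le3$. By Rolle's theorem its fourth derivative $cp_0^4e^{p_0t}$ has a zero, so $c=0$ and then $Q=0$. Therefore $F^+\to F_0^+$. The last row $h^T$ of $F_0^+$ is nonzero because $F_0^+F_0=I$.

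**Step 3: The limit on the holdout.** The first four columns of $\delta^3F_{\mathcal H}$ tend to zero. The fifth tends to the vector $g$ of values of $2\big(N^{-p_0}-(D/k)^{-p_0}\big)$, which is nonzero at an off-ratio point. Thus

$$\delta^3P\to gh^T\ne0.$$

Step 1 of Appendix A.1 now gives both rates, with $c_1=\|gh^T\|_1/\sqrt{n_{\mathcal H}}$ and $c_2=\|gh^T\|_2^2/n_{\mathcal H}$. ∎
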